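# Optimal Source Dimension for Cross-Domain Bellman Consistency via Kernel Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-domain reinforcement learning (CDRL) can reuse a frozen source critic by composing it with a state map and an action map. The sample-complexity guarantee of QAvatar assumes that such maps can remove the cross-domain Bellman error under each policy the learner visits. We ask how large the source must be for this to hold under every policy. We first show that, for piecewise smooth critics such as neural networks, this is exactly a rank condition on the target's transition kernel. We then find the sharp threshold. For a target with $S$ states and $A$ actions, and a source with $p$-dimensional states and $q$-dimensional actions, it is the curve
$$(1-p/A)(1-p/S)+(1-q/S)^2=1.$$
Below the curve, almost no target has such a source. On it, every target has one, given $o(S)$ extra dimensions. For $A=S$, the optimal total dimension is $(2-\sqrt2+o(1))S$, against $S$ for a critic that carries no information about the target. For $A\le S/3$ and almost every target, tailoring the source saves at most one dimension.

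## 1 Introduction

CDRL aims to save target-domain samples by reusing a model trained elsewhere. Chen et al. (2026) freeze a source critic $Q_{\rm src}$ and fit maps $\phi,\psi$ so that $Q_{\rm src}(\phi(s),\psi(a))$ satisfies the Bellman equation of the current target policy. Their sample-complexity result (their Appendix B.4) assumes *cross-domain realizability*: at every iterate, some pair of maps has zero error. One fixed critic must therefore follow a moving Q function, with only the two maps free to change.

Two difficulties arise in judging this assumption. (i) *The critic is an arbitrary nonlinear function*, so the rank of the target Q function is not by itself an obstruction. (ii) *A large source fits everything*, because the maps can then store the Q table themselves. Realizability is informative only for sources smaller than that. This leads to our question:

> *How small can a source domain be if one frozen critic is to be Bellman consistent under every target policy?*

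Our contributions are as follows. 1) We find the exact dimensions at which a single critic fits all targets. 2) We characterize the targets that admit a source of given dimensions. 3) We determine the optimal dimensions, up to $o(S)$, for every number of actions. The lower bound holds for almost every kernel, and the matching upper bound holds for every kernel.

## 2 Related Work

**Q functions that are representable under all policies.** Weisz et al. (2023) relate linear realizability of all $Q^\pi$ to linear MDPs, after skipping states where the action hardly matters. Sam et al. (2023, 2024) assume kernels of low Tucker rank, which yield low-rank Q functions, and study learning and transfer. Dadashi et al. (2019) describe the set of value functions. We allow any piecewise smooth critic and give a necessary and sufficient condition. Differentiating a protocol to obtain a rank condition is an idea of Abelson (1980). For inner-product critics, the resulting condition goes back to Flanders (1962).

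**Splitting a tensor into low-rank slices.** Our condition is the real linear form of a three-party communication game studied by Pudlák, Rödl and Sgall (1997) and Babai et al. (2003). Valiant's (1977) bound $(n-r)^2$ on matrix rigidity is an analogue for a single matrix. For an arbitrary $n\times n\times n$ tensor, the direct upper bound is $p+q\le n$, and counting parameters gives a linear lower bound. We know of no earlier result that closes this gap.

Two things must be shown to close it. (i) *The parameter count is attained.* Lickteig (1985) proved this for ordinary tensor rank. Our proof uses a finite version of the general position of free projections (Voiculescu et al., 1992). (ii) *It is attained by every real tensor.* The general argument of Blekherman and Teitler (2015) subtracts a base point and loses a factor of two, which here gives nothing better than $n$. We choose a base point whose subtraction costs a bounded number of dimensions.

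## 3 Preliminaries

The target is an MDP $\mathcal M$ with $S$ states, $A\ge2$ actions, kernel $P$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. Policies are stationary and randomized. As in Chen et al., the initial state-action distribution has full support. Their cross-domain Bellman error therefore vanishes under $\pi$ exactly when
$$Q_{\rm src}(\phi(s),\psi(a))=Q^\pi(s,a)\quad\text{for all }s,a.\tag{1}$$
We say that $Q_{\rm src}$ *realizes* $\pi$ if (1) holds for some maps $\phi,\psi$. The maps are unrestricted and may depend on $\pi$.

**Source critics.** A finite source produces only finitely many tables, while $Q^\pi$ is continuous in $\pi$. We therefore measure a source by its dimension.

**Definition 1 (Critic of Dimension $(p,q)$).** Let $p,q\ge1$. A critic of dimension $(p,q)$ is a function $Q_{\rm src}:\mathcal X\times\mathcal Y\to\mathbb R$, with $\mathcal X\subseteq\mathbb R^p$ and $\mathcal Y\subseteq\mathbb R^q$, that is piecewise smooth. This means that there are countably many $C^\infty$ functions $F_j$, on open subsets of $\mathbb R^{p+q}$, such that $Q_{\rm src}$ agrees at each point with one of them.

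This covers ReLU and tanh networks of any size. Some regularity is needed, since interleaving digits would otherwise make $p=q=1$ suffice. Every critic that we construct is the Q function of a source MDP with discount $\gamma$ and rewards in $[0,1]$.

**Problem statement.** Call $(p,q)$ *sufficient* for $\mathcal M$ if some critic of dimension $(p,q)$ realizes every policy. The *source dimension* $d(\mathcal M)$ is the least $p+q$ over sufficient pairs.

**Notation.** Let $\mathcal V\subseteq\mathbb R^S$ be the span of the differences $V^\pi-V^{\pi'}$. Write $(Pv)(s,a)=\sum_zP(z|s,a)v(z)$, so that $Q^\pi=r+\gamma PV^\pi$. A state $s$ is *active* if $Q^\pi(s,\cdot)$ is nonconstant for some $\pi$. By Lemma 1, $\mathcal V=\mathbb R^S$ when all states are active. "Almost every" refers to Lebesgue measure, and $[n]=\{0,\dots,n-1\}$.

## 4 Methodology

We begin with critics that ignore the target. We then characterize what a tailored critic can do and determine how much it saves. All proofs are in the appendices.

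### 4.1 Target-Oblivious Critics

**Proposition 1.** *One critic of dimension $(p,q)$ can realize every policy of every target with $S$ states and $A$ actions if and only if $p/A+q/S\ge1$.*

The critic in this proposition only reads entries of $Q^\pi$ that the maps have stored. It uses total dimension $\min(S,A)+1$ or less and transfers no knowledge. This is the baseline that a useful source has to beat.

### 4.2 The Splitting Criterion

**Definition 2 (Splitting).** A real tensor $T(s,a,z)$ *$(p,q)$-splits* if $T=T_1+T_2$, where every state slice $T_1(s,\cdot,\cdot)$ has rank at most $p$ and every action slice $T_2(\cdot,a,\cdot)$ has rank at most $q$.

Equivalently, there are subspaces $U_s$ and $W_a$, of dimensions at most $p$ and $q$, with $T(s,a,\cdot)\in U_s+W_a$ for all $s,a$.

Given a basis $(v_i)$ of $\mathcal V$, define the *effective kernel* $\tilde P(s,a,i)=(Pv_i)(s,a)$. Whether it splits does not depend on the basis. If all states are active, we may take $\tilde P=P$.

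**Proposition 2 (Characterization).** *For every target and all $p,q\ge1$, the following are equivalent.*

- *(a) The pair $(p,q)$ is sufficient.*
- *(b) Some critic of dimension $(p,q)$ realizes a set of policies that is not null.*
- *(c) The effective kernel $(p,q)$-splits.*

*When they hold, the critic in (a) can be taken piecewise affine.*

Thus depth and width do not reduce the dimension. Nor does it help to ask for realizability only near one policy.

### 4.3 The Optimal Source Dimension

For $0\le p\le\min(S,A)$ and $0\le q\le S$, put
$$\Gamma(p,q)=\Big(1-\frac pA\Big)\Big(1-\frac pS\Big)+\Big(1-\frac qS\Big)^2.$$

**Proposition 3 (Sharp Threshold).**

*(i) Fix $\gamma$ and a reward such that $r(s,\cdot)$ is nonconstant for every $s$. If $\Gamma(p,q)>1$, then for almost every kernel, every critic of dimension $(p,q)$ fails to realize almost every policy.*

*(ii) For each $\epsilon>0$ there is $S_\epsilon$ such that the following holds for all $S\ge S_\epsilon$ and all $A$. If real numbers $p,q$ satisfy $\Gamma(p,q)\le1$, then every real $S\times A\times S$ tensor $(\lceil p+\epsilon S\rceil,\lceil q+\epsilon S\rceil)$-splits. This pair is therefore sufficient for every target.*

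For $S=A=n$, the threshold is the circle $(n-p)^2+(n-q)^2=n^2$. Minimizing $p+q$ gives the source dimension. Define
$$D(\lambda)=\begin{cases}\lambda,&\lambda\le1/3,\\[1mm] \dfrac{3+\lambda}{2}-\dfrac{(1+\lambda)^{3/2}}{2\sqrt\lambda},&\lambda\ge1/3.\end{cases}$$

**Corollary 1.** *Every target satisfies $d(\mathcal M)\le(D(A/S)+o(1))S$ as $S\to\infty$, uniformly in $A$. For rewards as in Proposition 3(i), almost every kernel satisfies $d(\mathcal M)\ge D(A/S)\,S$.*

For almost every kernel, the asymptotic cost relative to the oblivious baseline is as follows.

| $A/S$ | $\le1/3$ | $1/2$ | $1$ | $2$ | $\to\infty$ |
|---|---|---|---|---|---|
| $d(\mathcal M)/\min(S,A)$ | $1$ | $0.902$ | $2-\sqrt2\approx0.586$ | $0.663$ | $3/4$ |

**Idea of the upper bound.** We find a split tensor near which every tensor splits. We arrange that its two parts involve only boundedly many types of states and actions. Each part is then cheap to cancel from the *other* side of the splitting. This moves the neighborhood to the origin, and rescaling reaches every tensor.

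**Key implications of Proposition 3.** (1) With at most $S/3$ actions, almost every target has $A\le d(\mathcal M)\le A+1$. Storing the Q table is then optimal up to one dimension, even for a designer who knows the whole MDP. (2) When $A\le S$, the condition $\Gamma\le1$ forces $pS+qA\ge SA/2$. For almost every target, realizability thus requires maps with at least half as many real parameters as a tabular critic. (3) When $A/S$ stays above $1/3$ by a fixed margin, every sufficiently large target has a source smaller than the baseline by a constant factor, with no structural assumption.

## 5 Examples

**Can a one-dimensional source serve a large target?** Yes. Let $P(\cdot|s,a)=c_{sa}\nu_s+(1-c_{sa})\nu'_a$, for arbitrary distributions $\nu_s,\nu'_a$ and weights $c_{sa}\in[0,1]$. This kernel $(1,1)$-splits. Hence $(1,1)$ is sufficient for every reward, although $Q^\pi$ and $P$ may both have full rank.

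**Do simple dynamics guarantee a small source?** No. Take states and actions in $\mathbb Z_n$, next state $s+a$, and reward $\mathbf 1\{a=0\}$. The uniform policy has constant value, so every state is active. Put $m=\lceil\sqrt n\rceil$. The states $0,\dots,m-1$ and the actions $0,m,\dots,(m-1)m$ together reach every state. Their subspaces $U_s,W_a$ must therefore span $\mathbb R^n$, which gives $d(\mathcal M)\ge n/m\ge\sqrt n-1$. This is the classical counting argument for simultaneous messages (Babai et al., 2003), and Proposition 2 makes it apply to neural critics.

## 6 Concluding Remarks

Realizability under every policy is equivalent to a splitting of the transition kernel, and its optimal dimensions follow an explicit curve. Our results concern exact consistency. They do not determine the source needed for a fixed positive error, or for a prescribed finite list of policies. The upper bound uses the target model and is not a learning algorithm. We do not quantify its $o(S)$ term or the conditioning of the critic.

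## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.
- L. Babai, A. Gál, P. Kimmel, S. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.*, 2003.
- G. Blekherman, Z. Teitler. On maximum, typical and generic ranks. *Math. Ann.*, 2015.
- M.-H. Chen, K.-C. Pan, Y.-D. Huang, X. Liu, P.-C. Hsieh. Cross-domain policy optimization via Bellman consistency and hybrid critics. *ICLR*, 2026. arXiv:2603.12087.
- R. Dadashi, A. A. Taïga, N. Le Roux, D. Schuurmans, M. Bellemare. The value function polytope in reinforcement learning. *ICML*, 2019.
- H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
- P. Halmos. Two subspaces. *Trans. AMS*, 1969.
- T. Lickteig. Typical tensorial rank. *Linear Algebra Appl.*, 1985.
- P. Pudlák, V. Rödl, J. Sgall. Boolean circuits, tensor ranks, and communication complexity. *SIAM J. Comput.*, 1997.
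- T. Sam, Y. Chen, C. L. Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. *POMACS*, 2023.
- T. Sam, Y. Chen, C. L. Yu. The limits of transfer reinforcement learning with latent low-rank structure. 2024. arXiv:2410.21601.
- L. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.
- D. Voiculescu, K. Dykema, A. Nica. *Free Random Variables*. AMS, 1992.
- G. Weisz, A. György, C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.

# Appendices

## A Supporting Lemmas

We use two classical facts.

- **Sard's theorem.** The critical values of a $C^\infty$ map from a manifold to $\mathbb R^d$ form a null set.
- **Jordan's lemma** (see Halmos, 1969). Given two orthogonal projections on a finite-dimensional Euclidean space, the space is an orthogonal sum of common invariant lines and planes. On each of the planes, both projections have rank one.

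**Lemma 1 (Value Functions).** *Let $C$ be the set of active states. Then $\dim\mathcal V=|C|$, and at almost every policy the derivative of $\pi\mapsto V^\pi$ has range $\mathcal V$.*

*Proof.* The table $Q^\pi$ is rational in $\pi$. So at almost every interior policy $\pi_0$, all rows $Q^{\pi_0}(s,\cdot)$ with $s\in C$ are nonconstant. Let $P^{\pi_0}$ be the state transition matrix of such a policy. The Bellman equations give
$$\big[(I-\gamma P^{\pi_0})(V^\pi-V^{\pi_0})\big](s)=\sum_a\big(\pi(a|s)-\pi_0(a|s)\big)Q^\pi(s,a).$$
The right side vanishes for $s\notin C$, so $\dim\mathcal V\le|C|$. Its derivative at $\pi_0$ is $\dot\pi\mapsto\big(\sum_a\dot\pi(a|s)Q^{\pi_0}(s,a)\big)_s$, which maps onto $\mathbb R^C$. Since $I-\gamma P^{\pi_0}$ is invertible, both claims follow. ∎

**Lemma 2 (Tangent Spaces).** *Let $\Phi$ be a $C^\infty$ map from an open subset of $\mathbb R^m$ to $\mathbb R^N$. Let $\mathcal E$ be an affine subspace of $\mathbb R^N$ with direction $E\ne0$. For almost every $y\in\mathcal E$, each preimage $\theta$ of $y$ satisfies $E\subseteq\operatorname{range}D\Phi(\theta)$.*

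*Proof.* Choose coordinates with $\mathcal E=\mathbb R^d\times\{0\}$, and write $\Phi=(G,H)$. For each subset $I$ of the components of $H$, the set
$$M_I=\{\theta:H_I(\theta)=0,\ DH_I(\theta)\text{ has full row rank}\}$$
is a smooth manifold. By Sard's theorem, almost every $y$ is a regular value of all the maps $G|_{M_I}$.

Let $\theta$ be a preimage of such a $y$. Choose $I$ so that the rows of $DH_I(\theta)$ form a basis of the row space of $DH(\theta)$. Then $\theta\in M_I$, and the tangent space of $M_I$ there is $\ker DH(\theta)$. By regularity, $DG(\theta)$ maps this kernel onto $\mathbb R^d$. ∎

The remaining lemmas use the following notion. A *frame* consists of subspaces

- $K_s$, of vectors indexed by actions, and $L_s$, of vectors indexed by successors $z$, for each state $s$;
- $K'_a$, of vectors indexed by states, and $L'_a$, of vectors indexed by successors, for each action $a$.

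It defines two spaces of tensors:
$$\mathcal L=\{\Lambda:\Lambda(s,\cdot,\cdot)\in K_s\otimes L_s\ \forall s\},\qquad \mathcal L'=\{\Lambda:\Lambda(\cdot,a,\cdot)\in K'_a\otimes L'_a\ \forall a\}.$$
The frame is *transversal* if $\mathcal L\cap\mathcal L'=0$.

**Lemma 3 (Small Intersection).** *Let $k,l,k',l'\in(0,1]$ be rational with $kl+k'l'<1$, and let $\eta>0$. For arbitrarily large $n$, there is a frame on $[n]^3$ in which $K_s,L_s,K'_a,L'_a$ have dimensions $kn,ln,k'n,l'n$, and $\dim(\mathcal L\cap\mathcal L')\le\eta n^3$.*

*Proof.* **Construction.** Choose $c$ so that $kc,lc,k'c,l'c$ are even integers. For each $\theta\in\{k,l,k',l'\}$, let $E_\theta$ be a real circulant orthogonal projection on $\mathbb R^c$ of rank $\theta c$. We take the identity if $\theta=1$, and otherwise project onto the sines and cosines of frequencies $1,\dots,\theta c/2$. All diagonal entries of $E_\theta$ equal $\theta$.

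Let $c$ divide $n$, and treat states and actions as disjoint sets of vertices. Give each vertex $v$ a permutation $\sigma_v$ of the opposite vertex set and a permutation $\tau_v$ of the successors. Choose these independently and uniformly among permutations whose cycles all have length $c$.

Let $K_s$ be the range of the projection that acts as $E_k$ on each cycle of $\sigma_s$. Define $L_s$ from $(E_l,\tau_s)$, $K'_a$ from $(E_{k'},\sigma_a)$, and $L'_a$ from $(E_{l'},\tau_a)$ in the same way.

The orthogonal projections $\Pi,\Pi'$ onto $\mathcal L,\mathcal L'$ have constant diagonals $\rho=kl$ and $\rho'=k'l'$. Put
$$M=(\Pi-\rho I)(\Pi'-\rho'I).$$

**The trace is small.** Fix an even $m\ge2$. Both factors of $M$ have zero diagonal and entries of absolute value at most one. Hence $|\operatorname{tr}M^m|$ is at most the number of closed walks of the following kind. Start at $(s,a,z)=(v_1,v_0,z_0)$, and for $t=1,\dots,2m$ set
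$$v_{t+1}=\sigma_{v_t}^{\,i_t}(v_{t-1}),\qquad z_t=\tau_{v_t}^{\,j_t}(z_{t-1}),\qquad (i_t,j_t)\in\mathbb Z_c^2\setminus\{(0,0)\}.$$
The walk is closed if $(v_{2m+1},v_{2m},z_{2m})=(v_1,v_0,z_0)$.

Fix the start and the exponents, and reveal cycles as the walk needs them. A newly revealed cycle consists of the queried element and $c-1$ others, drawn uniformly from outside the revealed cycles of that permutation. At most $4m$ cycles are revealed. So with probability $1-O_{c,m}(1/n)$, none of the drawn elements has been seen before. On this event, the following two graphs are trees.

- The first starts with the edge $v_0v_1$ and joins each $v$ to the elements of the revealed cycles of $\sigma_v$. Every pair $v_tv_{t+1}$ is an edge of it.
- The second joins each revealed $\tau$-cycle, regarded as a node, to its elements.

Suppose first that all $j_t=0$. Then all $i_t\ne0$, so $v_0,v_1,\dots$ never backtracks in the first tree. Thus $v_{2m}\ne v_0$.

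Otherwise, consider consecutive times $t<t'$ among those with nonzero $j$. Every step strictly between them has nonzero $i$. So $v_t,\dots,v_{t'}$ does not backtrack, and $v_t\ne v_{t'}$. Successive moves of $z$ therefore use different permutations, and each move changes $z$. Hence $z$ follows a nonempty non-backtracking walk in the second tree, and $z_{2m}\ne z_0$.

In both cases the walk is not closed. Summing over starts and exponents gives $\mathbb E|\operatorname{tr}M^m|=O_{c,m}(n^2)$.

**From the trace to the intersection.** On $\mathcal L\cap\mathcal L'$, the operator $M$ is multiplication by $\mu=(1-\rho)(1-\rho')$. On each plane in Jordan's lemma, its determinant is $\rho\rho'\mu$. All nonreal eigenvalues of $M$ therefore have modulus $\sqrt{\rho\rho'\mu}$. Real eigenvalues contribute nonnegatively to $\operatorname{tr}M^m$, since $m$ is even. Thus
$$\operatorname{tr}M^m\ge\mu^m\dim(\mathcal L\cap\mathcal L')-n^3(\rho\rho'\mu)^{m/2}.$$
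Taking expectations,
$$n^{-3}\,\mathbb E\dim(\mathcal L\cap\mathcal L')\le(\rho\rho'/\mu)^{m/2}+O(1/n),$$
where the implied constant does not depend on $n$. Since $\rho+\rho'<1$, we have $\rho\rho'<\mu$. Choose $m$ large, and then $n$ large. ∎

**Lemma 4 (Transversal Frames).** *Let $k,l,k',l'\in[0,1]$ satisfy $kl+k'l'\le1$, and let $0<\epsilon<1$. For some $n$, there is a transversal frame on $[n]^3$ in which $K_s,L_s,K'_a,L'_a$ have dimensions at least $(k-\epsilon)n$, $(l-\epsilon)n$, $(k'-\epsilon)n$, $(l'-\epsilon)n$. If $k=1$, we can take $K_s=\mathbb R^n$.*

*Proof.* We start with a claim. Let $j\in\{2,3\}$ and $h<n$, and let $N\subseteq(\mathbb R^n)^{\otimes j}$ have dimension at most $h^j$. Then there are subspaces $G_1,\dots,G_j$ of codimension $h$ with
$$N\cap(G_1\otimes\dots\otimes G_j)=0.\tag{2}$$

To prove this, let $G$ be the kernel of an $h\times n$ Vandermonde matrix with distinct nodes. Every nonzero vector in $G$ has more than $h$ nonzero entries. Every nonzero tensor in $G^{\otimes j}$ therefore has at least $(h+1)^j$ nonzero entries.

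Let $\Delta_t$ multiply coordinate $(x_1,\dots,x_j)$ by $t^{x_1+nx_2+\dots+n^{j-1}x_j}$. These exponents are distinct. Take an echelon basis of $N$ whose lowest-exponent positions are distinct. It shows that, as $t\downarrow0$, the space $\Delta_tN$ converges to a coordinate subspace of dimension $\dim N$. This limit meets $G^{\otimes j}$ trivially, and hence so does $\Delta_tN$ for small $t>0$. Since $\Delta_t$ is a tensor product of invertible diagonal matrices, applying $\Delta_t^{-1}$ gives (2).

Now we prove the lemma. If one of the four numbers is at most $\epsilon$, take the corresponding subspaces to be zero and all the others to be full. Otherwise, strictly decrease each number by less than $\epsilon/2$ to a rational value, leaving $k$ unchanged if $k=1$. Then $kl+k'l'<1$. Lemma 3 gives a frame whose intersection $N=\mathcal L\cap\mathcal L'$ has dimension at most $h^3$, where $h=\lfloor\epsilon n/2\rfloor$.

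If $k<1$, apply (2) with $j=3$. Replace $K'_a,K_s,L_s$ by their intersections with $G_1,G_2,G_3$, respectively. A tensor in the new intersection lies in both $N$ and $G_1\otimes G_2\otimes G_3$, so it is zero.

If $k=1$, membership in $N$ is a separate condition on each action slice, so $N=\bigoplus_aN_a$. Some action $a^*$ has $\dim N_{a^*}\le h^3/n\le h^2$. Apply (2) to $N_{a^*}$ with $j=2$. Give every action the subspaces $K'_{a^*}\cap G_1$ and $L'_{a^*}\cap G_2$. The resulting frame is transversal.

In both cases, each subspace loses at most $h$ further dimensions. ∎

**Lemma 5 (From One Frame to Every Tensor).** *Suppose that a transversal frame on $[n]^3$ has $K_s,L_s,K'_a,L'_a$ of codimensions at most $\alpha n,\beta n,\alpha'n,\beta'n$. Then, for all $S$ and $A$, every real $S\times A\times S$ tensor $(p,q)$-splits for some*
$$p\le\max(\alpha A,\beta S)+2n,\qquad q\le\max(\alpha',\beta')\,S+2n.$$

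*Proof.* We may assume that $\alpha,\beta,\alpha',\beta'\le1$. Pad the tensor with zeros, so that its side lengths are the next multiples $\bar S,\bar A,\bar S$ of $n$. A splitting of the padded tensor restricts to one of the original.

Write each index as a pair consisting of a *type* in $[n]$ and a copy number. For a state $s$ of type $s_0$, put
$$K_s=K_{s_0}\otimes\mathbb R^{\bar A/n},\qquad L_s=L_{s_0}\otimes\mathbb R^{\bar S/n}.$$
Enlarge the action subspaces in the same way. If the three copy numbers are fixed, a tensor in the new $\mathcal L\cap\mathcal L'$ restricts to a tensor in the old one. So the new frame is transversal.

Let $\bar p$ be the largest codimension of any $K_s$ or $L_s$, and let $\bar q$ be the largest codimension of any $K'_a$ or $L'_a$. Then $\bar p\le\max(\alpha A,\beta S)+n$ and $\bar q\le\max(\alpha',\beta')S+n$. Consider the polynomial map
$$\Psi(X,Y,X',Y')(s,a,z)=(X_sY_s^\top)(a,z)+(X'_aY_a'^{\top})(s,z).$$
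Its variables are matrices $X_s,Y_s$ with $\bar p$ columns for each state, and matrices $X'_a,Y'_a$ with $\bar q$ columns for each action.

Choose a base point at which the column spaces of $X_s,Y_s,X'_a,Y'_a$ are the orthogonal complements of $K_s,L_s,K'_a,L'_a$. Choose these matrices to depend only on the type of $s$ or $a$.

A tensor $\Lambda$ is orthogonal to the range of $D\Psi$ at this point exactly when, for all $s$ and $a$,
$$\Lambda(s,\cdot,\cdot)Y_s=0,\quad X_s^\top\Lambda(s,\cdot,\cdot)=0,\quad \Lambda(\cdot,a,\cdot)Y'_a=0,\quad X_a'^{\top}\Lambda(\cdot,a,\cdot)=0.$$
These equations say that $\Lambda\in\mathcal L\cap\mathcal L'=0$. Hence $D\Psi$ is surjective. By the submersion theorem, the image of $\Psi$ contains a neighborhood of $B+B'$, where $B$ and $B'$ are its two summands at the base point.

Given any tensor $T$, we can therefore find $t>0$ with $B+B'+tT=C+C'$. Here $C$ has state slices of rank at most $\bar p$, and $C'$ has action slices of rank at most $\bar q$. Rearranging,
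$$tT=(C-B')+(C'-B).$$
The tensor $B'$ depends on $a$ only through its type. Each of its state slices thus has at most $n$ distinct rows, and rank at most $n$. Likewise, each action slice of $B$ has rank at most $n$. Dividing by $t$ gives a $(\bar p+n,\bar q+n)$-splitting of $T$. ∎

## B Proofs of the Propositions

We prove Proposition 3 and its corollary first. They use Proposition 2, which is proved independently in Appendix B.3.

### B.1 Proof of Proposition 3

**Part (i).** For each $s$, choose $a,a'$ with $r(s,a)\ne r(s,a')$. Under the uniform policy, $Q^\pi(s,a)-Q^\pi(s,a')$ is rational in $P$, and it is nonzero when $P$ does not depend on the action. So all states are active for almost every $P$. By Lemma 1 and Proposition 2, it suffices to show that almost no kernel $(p,q)$-splits.

The $m\times m'$ matrices of rank $u$ form a manifold of dimension $u(m+m'-u)$, which increases with $u\le\min(m,m')$. The pairs $(T_1,T_2)$ in Definition 2 thus form a finite union of manifolds of dimension at most
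$$Sp(A+S-p)+Aq(2S-q)=S^2A\,\big(2-\Gamma(p,q)\big)<S^2A.$$
Their sums form a null set in $\mathbb R^{S\times A\times S}$.

The condition $T(s,a,\cdot)\in U_s+W_a$ is preserved when each vector $T(s,a,\cdot)$ is rescaled separately. Moreover, $(c,P)\mapsto(c_{sa}P(z|s,a))$ is a diffeomorphism from pairs of positive scalings and positive kernels onto the positive orthant. By Fubini's theorem, the kernels that split form a null set.

**Part (ii).** Choose $e\le\min(\epsilon/4,1/2)$ with $1/e$ an integer. Set $k'=l'=1-q/S$, and
$$(k,l)=\begin{cases}(1-p/A,\ 1-p/S),&A\le S/e,\\ (1,\ \max\{0,\,1-p/S-e\}),&A>S/e.\end{cases}$$
In the second case $p/A<e$, so $l\le(1-p/A)(1-p/S)$. In both cases, $kl+k'l'\le\Gamma(p,q)\le1$.

Round the four numbers down to multiples of $e^2$, and apply Lemma 4 with accuracy $e^2$. Only finitely many quadruples arise, so the frame has size $n\le n_0(e)$.

We now check the quantities in Lemma 5. In the first case, $\alpha A\le p+2e^2A\le p+2eS$. In the second case, $\alpha=0$. In both cases,
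$$\beta S\le p+3eS,\qquad \alpha'S\le q+2eS,\qquad \beta'S\le q+2eS.$$
For $S\ge2n_0(e)/e$, Lemma 5 therefore splits every tensor with ranks at most $p+\epsilon S$ and $q+\epsilon S$. A splitting of $P$ induces one of the effective kernel, so Proposition 2 completes the proof. ∎

### B.2 Proof of Corollary 1

Put $\lambda=A/S$, $x=p/S$ and $y=q/S$. We minimize $x+y$ subject to the convex constraints
$$g(x,y)=(1-x/\lambda)(1-x)+(1-y)^2\le1,\qquad 0\le x\le\min(1,\lambda),\qquad 0\le y\le1.$$

Suppose $\lambda\le1/3$. The point $(\lambda,0)$ is feasible. The tangent inequality for $g$ there shows that every feasible point satisfies
$$2y\ge\frac{1-\lambda}{\lambda}(\lambda-x)\ge2(\lambda-x).$$
So the minimum is $\lambda$.

Suppose $\lambda\ge1/3$. Put $t=\frac12\sqrt{1+1/\lambda}$, and take $x=(1+\lambda)/2-\lambda t$ and $y=1-t$. This point satisfies the bounds on $x$ and $y$. It also has $g=1$ and $\nabla g=(-2t,-2t)$. By convexity it is optimal, and its value is $D(\lambda)$.

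Proposition 3(ii) now gives the upper bound. For the lower bound, apply Proposition 3(i) to the finitely many integer pairs in its range. Any pair outside that range has $p+q\ge\min(S,A)\ge D(\lambda)S$. ∎

### B.3 Proof of Proposition 2

That (a) implies (b) is immediate. Fix a policy $\pi_0$ for the other two implications.

**(b) implies (c).** If $P\mathcal V=0$, the effective kernel is zero and splits. Otherwise, all tables $Q^\pi$ lie in the affine space $\mathcal E=Q^{\pi_0}+P\mathcal V$. By Lemma 1, the map $\pi\mapsto Q^\pi\in\mathcal E$ is a submersion almost everywhere. Preimages of null sets are therefore null, so the realized tables are not null in $\mathcal E$.

For each choice $\mathbf j=(j_{sa})$ of smooth pieces of the critic, define
$$\Phi_{\mathbf j}\big((x_s)_s,(y_a)_a\big)=\big(F_{j_{sa}}(x_s,y_a)\big)_{s,a}.$$
These are countably many smooth maps on open subsets of $\mathbb R^{pS+qA}$, and their images cover every realized table. By Lemma 2, there are $\mathbf j$ and $\theta$ with $P\mathcal V\subseteq\operatorname{range}D\Phi_{\mathbf j}(\theta)$.

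Choose a preimage of $Pv_i$ under this derivative for each basis vector $v_i$, and extend linearly. This gives linear maps $\xi_s:\mathcal V\to\mathbb R^p$ and $\zeta_a:\mathcal V\to\mathbb R^q$ such that
$$(Pv)(s,a)=\langle g_{sa},\xi_s(v)\rangle+\langle h_{sa},\zeta_a(v)\rangle\qquad(v\in\mathcal V).\tag{3}$$
Here $g_{sa}$ and $h_{sa}$ are the two partial gradients of $F_{j_{sa}}$ at $\theta$. Equation (3) is a $(p,q)$-splitting of the effective kernel.

**(c) implies (a).** Factoring the slices of a splitting gives (3) for suitable $g,h,\xi,\zeta$. The vectors $v^\pi=V^\pi-V^{\pi_0}$ are bounded. We can therefore choose disjoint closed balls $B_s\subset\mathbb R^p$ with centers $x_s$, and disjoint closed balls $B'_a\subset\mathbb R^q$ with centers $y_a$, such that for every $\pi$,
$$\phi^\pi(s):=x_s+\xi_s(v^\pi)\in B_s,\qquad \psi^\pi(a):=y_a+\zeta_a(v^\pi)\in B'_a.$$
On $B_s\times B'_a$, let $Q_{\rm src}(x,y)$ be the truncation to $[0,1/(1-\gamma)]$ of
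$$Q^{\pi_0}(s,a)+\gamma\langle g_{sa},x-x_s\rangle+\gamma\langle h_{sa},y-y_a\rangle.$$
By (3), this expression equals $Q^\pi(s,a)$ at $(\phi^\pi(s),\psi^\pi(a))$. The truncation leaves that value unchanged, so (1) holds for every $\pi$.

It remains to exhibit a source MDP. Add two states $x^-$ and $x^+$ outside the balls, at which $Q_{\rm src}$ equals $0$ and $1/(1-\gamma)$, respectively. At $(x,y)$, give reward $u=(1-\gamma)Q_{\rm src}(x,y)$. Move to $x^+$ with probability $u$, and to $x^-$ otherwise. Both added states are absorbing. Every source policy then has Q function $u+\gamma u/(1-\gamma)=Q_{\rm src}(x,y)$. ∎

### B.4 Proof of Proposition 1

For necessity, fix $P$ and $\pi$. The map $r\mapsto Q^\pi$ is a linear bijection, so the tables obtained from rewards in $[0,1]^{S\times A}$ have nonempty interior. If $pS+qA<SA$, the images of the countably many maps $\Phi_{\mathbf j}$ above are null and cannot cover them.

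For sufficiency, we may assume $p\le A$. Assign to row $s\in[S]$ the cells in columns $sp,\dots,sp+p-1$ modulo $A$. Assign every remaining cell to its column. Each column then receives at most $S-\lfloor Sp/A\rfloor\le q$ cells.

Let $\phi(s)$ store the entries of $Q^\pi$ assigned to row $s$, and let $\psi(a)$ store those assigned to column $a$. Translate these vectors into disjoint boxes, one for each state and one for each action. The critic identifies $s$ and $a$ from the boxes and returns the stored entry. It is piecewise affine and does not depend on the target. The last paragraph of Appendix B.3 makes it the Q function of a source MDP. ∎
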